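\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Dia}{Dia}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sn}{\mathcal{S}_n}

\title{Guarantees for Model Auditing without Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A failed privacy attack is reassuring only if stronger attacks must fail as well. Diaz, Kairouz, Liao and Sankar proved a guarantee of this kind: the least training loss of a two-layer network, minus an explicit error term, is a lower bound for the true squared loss of every adversary. Their proof rests on Barron's approximation theorem. We give a short, self-contained proof in which the optimal adversary is never approximated. We add neurons to a least-squares fit until no neuron correlates appreciably with the residual, and a one-line integral identity shows that the optimal adversary does not correlate with it either. The only results quoted are Fourier inversion and Hoeffding's inequality. The theorem is obtained under its original hypotheses and with smaller constants.
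\end{abstract}

\section{Introduction}

A trained model can reveal more than its designers intend. Its output may indicate whether a person's record was in the training set \cite{shokri}, or expose an attribute unrelated to the task \cite{song}. A common test for such leakage is to train a second model that predicts the sensitive variable from the output of the first. The test has limited data and a network of limited size, so a negative result does not by itself exclude a better predictor.

Diaz, Kairouz, Liao and Sankar \cite{dkls} bounded how much better that predictor can be. Their main theorem \cite[Theorem~1]{dkls} compares the least empirical loss of a network with $k$ hidden neurons on $n$ samples to the least true loss of any measurable function. The bound depends on $k$, on $n$, and on the Barron constant of the optimal predictor $\eta$. The purpose of this paper is to prove that theorem more simply.

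\subsection{Contributions}

The proof in \cite{dkls} needs a network that is close to $\eta$ in mean square and has bounded outer weights. Barron's theorem \cite{barron} supplies it. The proof of that theorem places $\eta$ in a closed convex hull of neurons, passing from sinusoids to step functions to sigmoids, and then extracts $k$ neurons with Maurey's sampling lemma. The weight bound is used to show that the empirical loss of this network concentrates, and a perturbation estimate compares its true loss with that of $\eta$.

We observe that it suffices to have a least-squares fit whose \emph{residual} on the sample is nearly uncorrelated with every neuron. Such a fit exists because a nonnegative loss that starts at most at $1$ cannot drop $k$ times by more than $1/k$. This removes the convex hull, the sampling lemma, the weight bound and the perturbation estimate. Of Barron's argument we keep only the fact that a sinusoid is an integral of step functions, and we use it at just $n$ points. Probability enters once, for the fixed function $\eta$.

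The complete proof is in Section~\ref{sec:main}. Section~\ref{sec:rate}, on which it does not depend, improves the rate in $k$ in a few more lines.

\subsection{Related Work}

Diaz, Kairouz and Sankar \cite[Theorem~1]{dks} extended the theorem to bounded sensitive variables and general sigmoids, with the same proof strategy. Welfert, Stromberg, Diaz and Sankar \cite[Theorem~1]{welfert} treat arbitrary classes of $[0,1]$-valued predictors and express the excess true loss exactly as a squared distance to $\eta$. This shortens the perturbation step, but an approximation theorem is still needed to bound the distance. Streamlined proofs of Barron's theorem, again by sampling, appear in \cite{telgarsky,petersen}.

Each of our steps has a precedent, and our contribution is to combine them into a direct proof. The closest is the analysis of the orthogonal greedy algorithm by DeVore and Temlyakov \cite{devore} and by Barron, Cohen, Dahmen and DeVore \cite{bcdd}, who also apply it in the empirical norm. Inequalities \eqref{eq:decrement} and \eqref{eq:square} below belong to that analysis, and the recursion in Section~\ref{sec:rate} is the one in \cite[Theorem~2.3]{bcdd}. Stopping at a fixed correlation threshold is the device behind the weak regularity lemma \cite{frieze,trevisan} and multiaccuracy auditing \cite{kim}. The reduction of sinusoids to step functions is Barron's \cite{barron}; see \cite{telgarsky} for its integral form. We apply it as in the proof of Koksma's inequality \cite{kuipers}. None of these results is assumed in our proofs.

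\section{Preliminaries}

This section fixes notation and states the two standard facts that we quote.

Write $[n]=\{1,\ldots,n\}$, let $\|\cdot\|$ be the Euclidean norm on $\mathbb{R}^q$, and let $\Dia(\K)$ be the Euclidean diameter of $\K\subseteq\mathbb{R}^q$. Put $\sigma(z)=\tanh(z/2)$ and $\sgn(0)=0$. A \emph{neuron} is a function $g(t)=\sigma(a\cdot t+b)$ with $a\in\mathbb{R}^q$ and $b\in\mathbb{R}$. For $k\geq0$, the class $\mathcal{H}_k$ consists of the functions $c_0+c_1g_1+\cdots+c_kg_k$, where the $g_l$ are neurons and the $c_l$ are arbitrary real numbers.

The Fourier transform and the Barron constant of $f:\mathbb{R}^q\to\mathbb{R}$ are
\[
\hat f(\omega):=\frac{1}{(2\pi)^{q/2}}\int_{\mathbb{R}^q}f(t)e^{-{\rm i}\omega\cdot t}\,{\rm d}t,
\qquad
C_f:=\frac{1}{(2\pi)^{q/2}}\int_{\mathbb{R}^q}\|\omega\|\,|\hat f(\omega)|\,{\rm d}\omega.
\]

\begin{proposition}[Fourier inversion]
If $f$ is smooth and $C_f<\infty$, then, for every $t\in\mathbb{R}^q$,
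\begin{equation}
\label{eq:inversion}
f(t)=f(0)+\frac{1}{(2\pi)^{q/2}}\int_{\mathbb{R}^q}\big(e^{{\rm i}\omega\cdot t}-1\big)\hat f(\omega)\,{\rm d}\omega.
\end{equation}
\end{proposition}

For integrable $f$, the transform $\hat f$ is bounded, hence integrable when $C_f<\infty$, and \eqref{eq:inversion} is the difference of the usual inversion formulas at $t$ and at $0$. The example in \cite[Section~5]{dkls} uses a non-integrable $f$, with ${\rm i}\omega\hat f(\omega)$ understood as the transform of $\nabla f$. That convention is covered too: invert the transform of $\nabla f$ and integrate along the segment from $0$ to $t$.

\begin{proposition}[Hoeffding \cite{hoeffding}]
\label{prop:hoeffding}
If $Z_1,\ldots,Z_n$ are i.i.d.\ with values in $[0,M]$ and $\delta\in(0,1)$, then, with probability at least $1-\delta$,
\[
\frac1n\sum_{j=1}^nZ_j-\mathbb{E}Z_1\leq M\sqrt{\frac{\log(1/\delta)}{2n}}.
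\]
\end{proposition}

\section{Problem Setup and Motivation}

We now describe the representation setting of \cite{dkls} and the statement to be proved.

\subsection{General Setup}

Let $S\in\{\pm1\}$ be a sensitive variable, such as a membership indicator or a protected attribute, and let $T\in\mathbb{R}^q$ be the output of the audited model. The auditor holds a sample $\Sn=\{(S_j,T_j):j\in[n]\}$ of independent copies of $(S,T)$. The empirical and true losses of a predictor $h$ are
\[
L_{\Sn}(h):=\frac1n\sum_{j=1}^n\big(S_j-h(T_j)\big)^2,
\qquad
L(h):=\mathbb{E}\big[(S-h(T))^2\big].
\]
The best that the auditor and an unrestricted adversary can achieve are, respectively,
\[
\mathcal{L}_{k,\Sn}:=\inf_{h\in\mathcal{H}_k}L_{\Sn}(h),
\qquad
\mathcal{L}:=\inf_{h\text{ measurable}}L(h).
\]

Let $\lambda=\mathbb{P}(S=1)\in(0,1)$ and $\overline\lambda=1-\lambda$, and let $f_\pm$ be the density of $T$ given $S=\pm1$. The hypotheses of \cite{dkls} are the following.
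\begin{itemize}
\item[(a)] The densities $f_+$ and $f_-$ have a common support $\K$.
\item[(b)] The set $\K$ is compact.
\item[(c)] The ratio $f_-/f_+$ has a smooth extension $\varphi$ to an open neighborhood of $\K$.
\end{itemize}
Call a smooth function $\eta:\mathbb{R}^q\to\mathbb{R}$ \emph{admissible} if $C_\eta<\infty$ and
\begin{equation}
\label{eq:eta}
\eta=\frac{\lambda f_+-\overline\lambda f_-}{\lambda f_++\overline\lambda f_-}
=\frac{\lambda-\overline\lambda\varphi}{\lambda+\overline\lambda\varphi}
\qquad\text{on }\K.
\end{equation}
Admissible functions exist. Indeed, $\varphi\geq0$ on $\K$, so the last quotient is smooth on a neighborhood of $\K$. Multiply it by a smooth cutoff that equals $1$ on $\K$ and has compact support in that neighborhood. The product has a rapidly decreasing Fourier transform, and so a finite Barron constant.

By Bayes' rule, an admissible $\eta$ satisfies $\eta(T)=\mathbb{E}(S|T)$ almost surely. Consequently,
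\begin{equation}
\label{eq:bayes}
|\eta(T)|\leq1\ \text{ almost surely}\qquad\text{and}\qquad L(\eta)=\mathcal{L}.
\end{equation}

\subsection{The Auditing Guarantee}

Theorem~1 of \cite{dkls} asserts that, under (a)--(c), there are constants $C_0,C_1,C_2$ such that, for all $k,n\geq1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}
\label{eq:original}
\mathcal{L}_{k,\Sn}-\mathcal{L}\leq C_0\sqrt{\frac{\log(1/\delta)}{2n}}+\frac{C_1}{k}+\frac{C_2}{\sqrt k}.
\end{equation}
It further asserts that, for every smooth $\eta$ satisfying \eqref{eq:eta},
\begin{equation}
\label{eq:constants}
C_0\leq(2+\Dia(\K)C_\eta)^2,\qquad C_1\leq(\Dia(\K)C_\eta)^2,\qquad C_2\leq4\Dia(\K)C_\eta.
\end{equation}
These bounds are vacuous when $C_\eta=\infty$, so only admissible functions need to be considered.

\section{Main Results}

\subsection{A Direct Proof of the Guarantee}
\label{sec:main}

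The following theorem contains \cite[Theorem~1]{dkls}.

\begin{theorem}
\label{thm:main}
Assume \textnormal{(a)--(c)}, and let $n\geq1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $k\geq1$ and all admissible $\eta$,
\begin{equation}
\label{eq:main}
\mathcal{L}_{k,\Sn}-\mathcal{L}\leq4\sqrt{\frac{\log(1/\delta)}{2n}}+\frac{\Dia(\K)C_\eta}{\sqrt k}.
\end{equation}
In particular, \eqref{eq:original} and \eqref{eq:constants} hold with $C_0=4$, $C_1=0$ and $C_2=\Dia(\K)\inf_\eta C_\eta<\infty$.
\end{theorem}

\begin{proof}
By \eqref{eq:bayes}, the variables $(S_j-\eta(T_j))^2$ lie in $[0,4]$ and have mean $\mathcal{L}$. By Proposition~\ref{prop:hoeffding}, with probability at least $1-\delta$, all the $T_j$ lie in $\K$ and
\begin{equation}
\label{eq:event}
L_{\Sn}(\eta)\leq\mathcal{L}+4\sqrt{\frac{\log(1/\delta)}{2n}}.
\end{equation}
This event does not depend on $\eta$, since admissible functions agree on $\K$. Fix a sample in it.

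Identify each function $h$ with the vector $(h(T_j))_{j\in[n]}$, and set $s=(S_j)_{j\in[n]}$. Give $\mathbb{R}^n$ the inner product $\langle u,v\rangle=\frac1n\sum_ju_jv_j$ and its norm $\|\cdot\|_n$, so that $L_{\Sn}(h)=\|s-h\|_n^2$. The \emph{least-squares fit} on a finite list of neurons is the orthogonal projection $h$ of $s$ onto the span of these neurons and the constant $1$. Its residual $r=s-h$ satisfies $\langle r,1\rangle=\langle r,h\rangle=0$. Define
\[
\rho(h):=\sup_{g\text{ neuron}}|\langle r,g\rangle|.
\]

\emph{Step 1: some least-squares fit $h\in\mathcal{H}_k$ has $\rho(h)\leq1/\sqrt k$.}
Every neuron $g$ has $\|g\|_n\leq1$, and hence
\begin{equation}
\label{eq:decrement}
\|r-\langle r,g\rangle g\|_n^2\leq\|r\|_n^2-\langle r,g\rangle^2.
\end{equation}
Start with the empty list, whose fit has loss at most $\|s\|_n^2=1$. As long as some neuron $g$ has $|\langle r,g\rangle|>1/\sqrt k$, append it and refit. By \eqref{eq:decrement}, each round lowers the loss by more than $1/k$, so the process stops with fewer than $k$ neurons.

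\emph{Step 2: every least-squares fit has $|\langle r,\eta\rangle|\leq\frac12\Dia(\K)C_\eta\,\rho(h)$.}
Fix $\omega\in\mathbb{R}^q$. Letting $m\to\infty$ in the neurons $\sigma(m(\omega\cdot t-b))$ shows that, for all $b\in\mathbb{R}$,
\begin{equation}
\label{eq:sign}
\Big|\frac1n\sum_{j=1}^nr_j\sgn(\omega\cdot T_j-b)\Big|\leq\rho(h).
\end{equation}
The numbers $\omega\cdot T_j$ lie in an interval $[\alpha,\beta]$ of length at most $\Dia(\K)\|\omega\|$. For $z\in[\alpha,\beta]$, splitting the integral at $z$ gives
\[
e^{{\rm i}z}=\frac{e^{{\rm i}\alpha}+e^{{\rm i}\beta}}{2}+\frac{{\rm i}}{2}\int_\alpha^\beta e^{{\rm i}b}\sgn(z-b)\,{\rm d}b.
\]
Take $z=\omega\cdot T_j$, multiply by $r_j/n$ and sum over $j$. The constant term drops out because $\langle r,1\rangle=0$, so \eqref{eq:sign} yields
\[
\Big|\frac1n\sum_{j=1}^nr_je^{{\rm i}\omega\cdot T_j}\Big|\leq\frac12\Dia(\K)\|\omega\|\,\rho(h).
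\]
The terms of \eqref{eq:inversion} that do not depend on $t$ drop out for the same reason. Therefore,
\[
|\langle r,\eta\rangle|
=\frac{1}{(2\pi)^{q/2}}\bigg|\int_{\mathbb{R}^q}\Big(\frac1n\sum_{j=1}^nr_je^{{\rm i}\omega\cdot T_j}\Big)\hat\eta(\omega)\,{\rm d}\omega\bigg|
\leq\frac12\Dia(\K)C_\eta\,\rho(h).
\]

\emph{Step 3: conclusion.}
Since $\langle r,h\rangle=0$, expanding the square gives
\begin{equation}
\label{eq:square}
L_{\Sn}(\eta)=\|r+(h-\eta)\|_n^2\geq\|r\|_n^2-2\langle r,\eta\rangle.
\end{equation}
Thus, by Step~2, every least-squares fit satisfies
\begin{equation}
\label{eq:key}
L_{\Sn}(h)\leq L_{\Sn}(\eta)+\Dia(\K)C_\eta\,\rho(h).
\end{equation}
For the fit found in Step~1, we have $\mathcal{L}_{k,\Sn}\leq L_{\Sn}(h)$ and $\rho(h)\leq1/\sqrt k$. Combining \eqref{eq:key} with \eqref{eq:event} proves \eqref{eq:main}.
\end{proof}

{\bf Remark.} Inequality \eqref{eq:key} does not require $h$ to be a global minimizer. An auditor may train a network by any method, refit its outer coefficients by least squares, and obtain a lower bound on $\mathcal{L}$ from \eqref{eq:event} and \eqref{eq:key}. Moreover, $\rho(h)$ enters only as a bound for the left side of \eqref{eq:sign}. When $q=1$, the maximum of that quantity can be found by sorting the sample.

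{\bf Remark.} The proof also covers the generality of \cite[Theorem~1]{dks}. It needs only $|S|\leq1$. The activation may be any function into $[-1,1]$ with limits $\pm1$ at $\pm\infty$, since \eqref{eq:sign} then holds for all but finitely many $b$. In \eqref{eq:inversion}, which is used only on $\K$, a complex measure $F$ may replace $(2\pi)^{-q/2}\hat\eta(\omega)\,{\rm d}\omega$. Choosing $\beta=-\alpha=\sup_{t\in\K}|\omega\cdot t|$ then replaces $\Dia(\K)C_\eta$ by $2\int\sup_{t\in\K}|\omega\cdot t|\,|F|({\rm d}\omega)$.

\subsection{A Faster Rate}
\label{sec:rate}

Replacing the stopping rule by the recursion of \cite[Theorem~2.3]{bcdd} squares the last term of \eqref{eq:main}.

\begin{theorem}
\label{thm:rate}
Under the assumptions of Theorem~\ref{thm:main}, with probability at least $1-\delta$, for all $k\geq1$ and all admissible $\eta$,
\[
\mathcal{L}_{k,\Sn}-\mathcal{L}\leq4\sqrt{\frac{\log(1/\delta)}{2n}}+\frac{(\Dia(\K)C_\eta)^2}{k}.
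\]
\end{theorem}

\begin{proof}
Work on the same event as before. Put $B=\Dia(\K)C_\eta$ and $d_l=\mathcal{L}_{l,\Sn}-L_{\Sn}(\eta)$ for $l\geq0$. By \eqref{eq:event}, it suffices to show that $d_k\leq B^2/k$. We may assume $d_k>0$, so that $d_0\geq\cdots\geq d_k>0$.

By \eqref{eq:decrement}, a least-squares fit $h$ on $l$ neurons has $\rho(h)^2\leq L_{\Sn}(h)-\mathcal{L}_{l+1,\Sn}$. The infimum of $L_{\Sn}(h)$ over such fits is $\mathcal{L}_{l,\Sn}$, so \eqref{eq:key} gives $d_l\leq B\sqrt{d_l-d_{l+1}}$. Hence, for $0\leq l<k$,
\[
1\leq B^2\,\frac{d_l-d_{l+1}}{d_l^2}\leq B^2\Big(\frac1{d_{l+1}}-\frac1{d_l}\Big).
\]
Summing over $l$ gives $k\leq B^2/d_k$, as required.
\end{proof}

\section{Applications}

To compare the constants, we return to the example of \cite[Section~5]{dkls}. There $S$ is uniform on $\{\pm1\}$ and, given $S$, the variable $T$ has the law $\mathcal{N}(S\mu,1)$ conditioned on $[-3,3]$, with $\mu>0$. The authors show that one may take $\eta(t)=\tanh(\mu t)$ and that $C_\eta=\mu$. Theorems~\ref{thm:main} and~\ref{thm:rate} hold on the same event, so, with probability at least $1-\delta$,
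\[
\mathcal{L}\geq\mathcal{L}_{k,\Sn}-4\sqrt{\frac{\log(1/\delta)}{2n}}-\min\Big\{\frac{6\mu}{\sqrt k},\frac{36\mu^2}{k}\Big\}.
\]
Their experiment uses $n=10^5$, $k=10^3$ and $\delta=0.01$. At $\mu=0.1$, the error term given by \eqref{eq:original} with the upper bounds in \eqref{eq:constants} is about $0.109$. Theorem~\ref{thm:main} gives about $0.038$, and Theorem~\ref{thm:rate} about $0.020$.

\section{Concluding Remarks}

The guarantee of Diaz, Kairouz, Liao and Sankar follows from the deterministic inequality \eqref{eq:key}: if no single neuron correlates much with the residual of a least-squares fit, then the optimal adversary cannot do much better than that fit on the sample. The regularity of $\eta$ plays no role in the statistical term. As in \cite{dkls}, a numerical certificate still requires an upper bound on the Barron constant, which must come from knowledge of the data distribution or of the privacy mechanism.

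\begin{thebibliography}{99}

\bibitem{shokri} R.~Shokri, M.~Stronati, C.~Song, and V.~Shmatikov, ``Membership inference attacks against machine learning models,'' in \emph{IEEE Symposium on Security and Privacy}, 2017.

\bibitem{song} C.~Song and V.~Shmatikov, ``Overlearning reveals sensitive attributes,'' in \emph{International Conference on Learning Representations}, 2020.

\bibitem{dkls} M.~Diaz, P.~Kairouz, J.~Liao, and L.~Sankar, ``Theoretical guarantees for model auditing with finite adversaries,'' arXiv:1911.03405, 2019.

\bibitem{barron} A.~R. Barron, ``Universal approximation bounds for superpositions of a sigmoidal function,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~3, pp.~930--945, 1993.

\bibitem{dks} M.~Diaz, P.~Kairouz, and L.~Sankar, ``Lower bounds for the MMSE via neural network estimation and their applications to privacy,'' arXiv:2108.12851, 2021.

\bibitem{welfert} M.~Welfert, N.~Stromberg, M.~Diaz, and L.~Sankar, ``Lower bounds on the MMSE of adversarially inferring sensitive features,'' arXiv:2505.09004, 2025.

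\bibitem{telgarsky} M.~Telgarsky, \emph{Deep Learning Theory Lecture Notes}, 2021, \texttt{https://mjt.cs.illinois.edu/dlt/}.

\bibitem{petersen} P.~Petersen and J.~Zech, \emph{Mathematical Theory of Deep Learning}, arXiv:2407.18384, 2024.

\bibitem{devore} R.~A. DeVore and V.~N. Temlyakov, ``Some remarks on greedy algorithms,'' \emph{Adv. Comput. Math.}, vol.~5, pp.~173--187, 1996.

\bibitem{bcdd} A.~R. Barron, A.~Cohen, W.~Dahmen, and R.~A. DeVore, ``Approximation and learning by greedy algorithms,'' \emph{Ann. Statist.}, vol.~36, no.~1, pp.~64--94, 2008.

\bibitem{frieze} A.~Frieze and R.~Kannan, ``Quick approximation to matrices and applications,'' \emph{Combinatorica}, vol.~19, no.~2, pp.~175--220, 1999.

\bibitem{trevisan} L.~Trevisan, M.~Tulsiani, and S.~Vadhan, ``Regularity, boosting, and efficiently simulating every high-entropy distribution,'' in \emph{IEEE Conference on Computational Complexity}, 2009.

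\bibitem{kim} M.~P. Kim, A.~Ghorbani, and J.~Zou, ``Multiaccuracy: Black-box post-processing for fairness in classification,'' in \emph{AAAI/ACM Conference on AI, Ethics, and Society}, 2019.

\bibitem{kuipers} L.~Kuipers and H.~Niederreiter, \emph{Uniform Distribution of Sequences}. Wiley, 1974.

\bibitem{hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, no.~301, pp.~13--30, 1963.

\end{thebibliography}

\end{document}
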